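# Exactly unbiased generalized AIC for Gaussian linear mixed models under a rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized Akaike information criterion of Lee and Choi has bias $o(1)$ when the true model is among the candidates and the true parameter is an interior point. For the restricted likelihood, we remove the bias entirely when the data follow a Gaussian linear mixed model whose covariance is linear in its parameters and whose design satisfies a rank condition. The design may be unbalanced or crossed, variance components may be zero, and the candidate covariance model may be wrong. The estimator needs only moment conditions, so it may be discontinuous, as it is after model selection. The result extends to the marginal and conditional likelihoods for estimators that are weakly differentiable in certain directions. For bounded, uniformly informative designs and a correct candidate, the exact degrees of freedom of the restricted maximum likelihood estimator can be chosen to have bounded variance, and to converge to the parameter count at interior points. Neither the rank condition nor the differentiability condition can simply be dropped.

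*Key words and phrases:* AIC; Boundary; Degrees of freedom; Restricted likelihood; Stein identity; Variance components

## 1. Introduction

The Akaike information criterion (AIC; Akaike, 1973) corrects the maximized log-likelihood for its optimism about future data. Lee and Choi (2026) applied this correction to one component of a model at a time, after eliminating the other components by integration or conditioning. Their Theorem 1 states that the resulting generalized AIC (GAIC) and the generalized Akaike information (GAI) satisfy
$$
\mathrm E(\mathrm{GAIC})=\mathrm{GAI}+o(1).
$$
It assumes that the true model is among the candidates, and its regularity conditions require an interior true parameter. These assumptions are restrictive for dispersion components. An absent random effect puts the parameter on the boundary, an omitted one makes the candidate wrong, and selection makes the estimator discontinuous.

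The boundary is a real obstacle. With one random-effect variance, Greven and Kneib (2010) showed that the bias of the marginal AIC depends on that variance and persists asymptotically when it is zero. Müller et al. (2013) concluded that no simple correction gives exact unbiasedness. Bootstrap, Monte Carlo and local asymptotic corrections were developed by Kubokawa and Nagashima (2012), Sakamoto (2019) and Mitchell et al. (2022). These corrections are approximate.

Exact corrections are known in more special settings. They include linear regression (Sugiura, 1978) and the conditional AIC with known variance ratios (Vaida and Blanchard, 2005), with known error variance (Liang et al., 2008), or with Poisson or exponential responses (Saefken et al., 2014). Zheng et al. (2024) give a recent account. The usual tools for general estimators are the identity of Stein (1981) and its chi-square and Wishart analogues (Efron and Morris, 1976; Haff, 1979). The latter apply when the data split into independent chi-square or Wishart parts, which unbalanced designs with several variance components generally do not.

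In this paper, we prove an identity that needs no such splitting. Under a rank condition on a Gaussian linear mixed model (LMM), the product of a variance component and the expectation of any finite-variance statistic again has a finite-variance unbiased estimator. In Section 3, this gives
$$
\mathrm E(\mathrm{GAIC})=\mathrm{GAI}
$$
at every parameter value and without correct specification of the candidate. For the restricted likelihood, the estimator need satisfy only moment conditions. For the marginal and conditional likelihoods, it must also have certain weak derivatives. Section 4 shows that, in regular bounded designs, exactness for the restricted likelihood costs asymptotically nothing in variance. Section 5 gives two impossibility results. Our improvement concerns Gaussian data. It does not cover the Poisson and gamma models or the subject-specific criterion SAIC of Lee and Choi (2026).

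## 2. Linear mixed models and their likelihoods

Suppose that the data come from
$$
y=X\beta+Zv+e,\qquad v\sim N\Big(0,\sum_{k=1}^t\lambda_k\Lambda_k\Big),\qquad e\sim N(0,\phi I_n),\tag{2.1}
$$
where $v$ and $e$ are independent, $X$ has full column rank $p$, and the $\Lambda_k$ are known symmetric matrices. Put $d=t+1$ and $\tau=(\phi,\lambda_1,\dots,\lambda_t)$. The parameter space is the convex cone
$$
\Theta=\Big\{\tau:\phi>0,\ \sum_k\lambda_k\Lambda_k\succeq0\Big\},
$$
which we assume has nonempty interior. We call (2.1) the full model. It is assumed to contain the truth, whereas a candidate model need not.

### 2.1 Preliminaries and notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\partial_a$ for the derivative along a vector $a$. Let $\mathcal T$ be the class of measurable functions $g$ on $\mathbb R^m$ with
$$
\int g(w)^2e^{-c|w|^2}\,dw<\infty\quad\text{for every }c>0 .
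$$
In the models below, these are exactly the statistics with finite variance at every parameter value. The class is closed under multiplication by polynomials. A vector or matrix belongs to $\mathcal T$ if its entries do. Proofs are collected in the Supplementary Materials at the end of the paper.

### 2.2 Restricted, marginal and conditional likelihoods

Each of the three likelihoods is, up to a constant, the density of a working response
$$
w\sim N_m\{\mu,\Sigma(\tau)\},\qquad \mu\in\mathcal M,\qquad \Sigma(\tau)=\sum_{k=1}^d\tau_kV_k,\tag{2.2}
$$
where $V_1=I_m$ and $\mathcal M$ is a known subspace. Let the columns of $K$ be an orthonormal basis of $\operatorname{col}(X)^\perp$.

| Likelihood | $w$ | $\mathcal M$ | $V_{k+1}$ |
|---|---|---|---|
| Restricted | $K^\top y$ | $\{0\}$ | $K^\top Z\Lambda_kZ^\top K$ |
| Marginal | $y$ | $\operatorname{col}(X)$ | $Z\Lambda_kZ^\top$ |
| Conditional | $y$ given $v$ | $\operatorname{col}(X,Z)$ | none; take $d=1$ |

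A fitted Gaussian candidate $\hat\psi=\hat\psi(w)$ supplies a mean $\hat\mu$ and a positive definite precision matrix $\hat G$, with
$$
-2\ell_*(\hat\psi;w')=-\log\det\hat G+(w'-\hat\mu)^\top\hat G(w'-\hat\mu)+\text{constant}.
$$
For the restricted likelihood, all candidates share the matrix $X$, and $\hat\mu=0$. With $w^*$ an independent copy of $w$ under (2.2), the target of Lee and Choi (2026) is
$$
\mathrm{GAI}=-2\,\mathrm E_w\mathrm E_{w^*}\,\ell_*\{\hat\psi(w);w^*\}.
$$

### 2.3 A rank condition

Our assumption on the design is the following.

**(C1)** There are vectors $a_0,\dots,a_d\in\mathcal M^\perp$ such that the $d(d+1)$ vectors $V_ka_i$ are linearly independent.

If one choice of the $a_i$ works, then almost every choice does. Thus (C1) can be checked by one rank computation at a random draw.

**Proposition 1.** *Condition (C1) holds if every nontrivial linear combination of $V_1,\dots,V_d$, restricted to $\mathcal M^\perp$, has rank at least $d(d+1)$.*

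For the restricted and marginal likelihoods, two cases follow.

(i) For nested or crossed variance components, it suffices that each random term and the error have at least $d(d+1)$ degrees of freedom in a sequential analysis of variance with $X$ fitted first. To see this, take the last term with a nonzero coefficient and project off $X$ and all earlier terms.

(ii) For independent clusters, it suffices that $d(d+1)+2p$ clusters each have linearly independent covariance basis matrices. Each such cluster adds at least one to the rank, and eliminating $X$ removes at most $2p$.

## 3. Exact GAIC for component models

### 3.1 Exact degrees of freedom

The optimism of the log-likelihood contains $\sum_j\tau_j\,\mathrm E\operatorname{tr}(V_j\hat G)$. Substituting an unbiased estimator of $\tau_j$ leaves a bias, because that estimator is correlated with $\hat G$. The following identity resolves this difficulty.

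**Proposition 2.** *Under (2.2) and (C1), there are linear maps $M_1,\dots,M_d:\mathcal T\to\mathcal T$, free of the unknown parameters, such that*
$$
\mathrm E(M_jg)=\tau_j\,\mathrm E(g)\qquad\text{for all }g\in\mathcal T,\ \mu\in\mathcal M,\ \tau\in\Theta.\tag{3.3}
$$

By Stein's identity, it is enough to find an $\mathcal M^\perp$-valued field $F$ with $\operatorname{div}(V_jF)=g$ and $\operatorname{div}(V_kF)=0$ for $k\ne j$. We take a Fourier transform in the variables of the $d-1$ homogeneous equations. We then integrate $g$ along a direction orthogonal to their $d-1$ frequency vectors. No derivative of $g$ is taken. The explicit formula is (S.1), and it involves $d^2$ variables whatever the sample size.

Let $\mathcal S=V_1\mathcal M+\dots+V_d\mathcal M$. We impose two conditions on the estimator.

**(C2)** $\hat G$ and $\hat G\hat\mu$ belong to $\mathcal T$, and $\log\det\hat G$ is integrable at every parameter value.

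**(C3)** For $c,c'\in\mathcal M$, the function $c^\top\hat Gc'$ has weak derivatives along $\mathcal S$ up to order two, and $c^\top\hat G\hat\mu$ has weak first derivatives along $\mathcal S$. These derivatives belong to $\mathcal T$.

Condition (C3) is empty for the restricted likelihood.

Take an orthonormal basis $(c_l)$ of $\mathcal M$, and put $D_lg=(c_l^\top w)g-\sum_k\tau_k\partial_{V_kc_l}g$. Define statistics $U_0,U_j,U_{jk}$ as the coefficients of the following polynomial in $\tau$:
$$
\begin{aligned}
U_0+\sum_j\tau_jU_j+\sum_{j\le k}\tau_j\tau_kU_{jk}
={}&\operatorname{tr}\{\hat G\Sigma(\tau)\}-w^\top\hat Gw+2w^\top\hat G\hat\mu\\
&+\sum_{l,l'}D_lD_{l'}(c_l^\top\hat Gc_{l'})-2\sum_lD_l(c_l^\top\hat G\hat\mu).
\end{aligned}\tag{3.4}
$$
We define the exact degrees of freedom by replacing each $\tau_j$ with $M_j$:
$$
2\,\widehat{\mathrm{df}}=U_0+\sum_jM_jU_j+\sum_{j\le k}M_jM_kU_{jk}.\tag{3.5}
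$$

**Theorem 1.** *Under (2.2) and (C1)–(C3), the statistic $\widehat{\mathrm{df}}$ has finite variance, and*
$$
\mathrm E\{-2\ell_*(\hat\psi;w)+2\,\widehat{\mathrm{df}}\}=\mathrm{GAI}\qquad\text{for all }\mu\in\mathcal M,\ \tau\in\Theta.\tag{3.6}
$$

There is no remainder term. The parameter may lie on the boundary, and the candidate need not contain the truth. The numbers of fixed and random effects are restricted only through the stated conditions.

### 3.2 GAIC for the restricted likelihood

For the restricted likelihood, (3.5) reduces to
$$
2\,\widehat{\mathrm{df}}=\sum_{j=1}^dM_j\operatorname{tr}(V_j\hat G)-w^\top\hat Gw .
$$
Consider finitely many candidates with mean $X\beta$ and covariance $\phi I_n+Z_c\Lambda_cZ_c^\top$, where $\phi>0$ and $\Lambda_c\succeq0$. Assume that the set of pairs $(\phi,\Lambda_c)$ allowed by each candidate is closed under positive scaling, and that
$$
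n-\operatorname{rank}(X,Z_c)\ge5 .\tag{3.7}
$$
The candidates need not be linear in their parameters or be submodels of (2.1). When we speak of a maximum likelihood estimator (MLE) or restricted MLE (REMLE) for such a candidate, we assume that a maximizer exists almost everywhere and is chosen measurably.

**Corollary 1.** *Assume (C1) and (3.7). For the restricted likelihood, (3.6) holds for the REMLE of each such candidate. It also holds for the REMLE of the candidate selected by any measurable function of $w$.*

Multiple local maxima of the restricted likelihood cause no difficulty. In the second assertion, $\widehat{\mathrm{df}}$ includes the cost of the selection itself.

### 3.3 Marginal and conditional information criteria

For the marginal likelihood, (C3) concerns at most $dp$ directions. It is automatic in the following case.

**Corollary 2.** *Assume (C1), (3.7), and $V_k\operatorname{col}(X)\subset\operatorname{col}(X)$ for all $k$. For the marginal likelihood, (3.6) holds for the MLE of each candidate in Section 3.2, with the covariance estimate chosen as a function of $K^\top y$. It also holds after any measurable selection among these candidates based on $K^\top y$.*

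An example is a constant mean with crossed random factors, each having equally replicated levels. The factors need not be orthogonal. For general $X$, a kink of the MLE at the boundary can violate (C3), and we make no claim of exactness for the marginal MLE in that case.

For the conditional likelihood, $d=1$, and Theorem 1 amounts to combining the classical normal and chi-square identities, as in the loss estimation reviewed by Fourdrinier and Wells (2012). It applies, for instance, to any Lipschitz predictor $\hat\mu$, with $\phi$ estimated by the residual mean square from $(X,Z)$ on at least five degrees of freedom.

### 3.4 Non-Gaussian candidate likelihoods

Lee and Choi (2026) also allow candidates with heavy-tailed random effects, whose log-likelihoods are not quadratic. We can treat these when the $V_k$ commute. This includes every LMM with one random-effect variance, with arbitrary covariates and imbalance.

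**Theorem 2.** *Suppose that (2.2) holds with $\mathcal M=\{0\}$ and commuting $V_k$. Let $\ell_*\{\hat\psi(w);w'\}$ be any jointly measurable function that is $m$ times continuously differentiable in $w'$. Suppose that it and these derivatives are bounded in absolute value by $g(w)(1+|w'|)^L$, for some $g\in\mathcal T$ and $L<\infty$. Then (3.6) holds for some integrable statistic $\widehat{\mathrm{df}}$.*

The bound holds for the restricted likelihood of a candidate with normal errors and arbitrary random effects, provided that $\hat\phi$ stays in a compact subset of $(0,\infty)$ and the fitted random-effect distributions form a tight family. Theorem 2 makes no assertion about variance.

## 4. Exact versus asymptotic degrees of freedom

An unbiased criterion would be of little use if its variance grew rapidly with the sample size. The statistic in (3.6) is not unique, and we now show that a stable version exists.

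Consider the restricted likelihood along a sequence of designs with $m=n-p\to\infty$, and with $d$ and $\Theta$ fixed. Let $\Gamma$ have entries $\operatorname{tr}(V_jV_k)$.

**(C4)** For a constant $C_0$, we have $\|V_k\|\le C_0$, $\Gamma\succeq(m/C_0)I_d$, and $n-\operatorname{rank}(X,Z)\ge m/C_0$.

This condition describes designs with many small clusters, and allows the number of random effects to be proportional to $n$. Let the candidate be
$$
\Theta_c=\{\tau\in\Theta:\tau_j=0\text{ for }j>d_c\},\qquad 1\le d_c\le d,
$$
regarded as a subset of $\mathbb R^{d_c}$, and let $\hat\tau$ be its REMLE. The criterion of Lee and Choi (2026) is then $\mathrm{RAIC}=-2\ell_*(\hat\tau;w)+2d_c$.

**Theorem 3.** *Assume (C4), and let $\mathcal K\subset\Theta_c$ be compact. For all large $m$, there is a statistic $\widehat{\mathrm{df}}\in\mathcal T$, depending on $\mathcal K$, that satisfies (3.6) on the whole of $\Theta$ and has the following properties.*

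*(i) $\sup_{\tau\in\mathcal K}\mathrm E(\widehat{\mathrm{df}}{}^{\,2})=O(1)$, even if $\mathcal K$ contains boundary points.*

*(ii) $\sup_{\tau\in\mathcal K'}\mathrm E(\widehat{\mathrm{df}}-d_c)^2=O(m^{-1})$ for every compact $\mathcal K'\subset\mathcal K$ in the interior of $\Theta_c$.*

Thus the exact criterion and RAIC differ by $O(m^{-1/2})$ in root mean square at interior points of a correct candidate. In particular, $\mathrm E(\mathrm{RAIC})=\mathrm{GAI}+O(m^{-1/2})$ uniformly on $\mathcal K'$. Under (C4), this recovers the restricted-likelihood case of Theorem 1 of Lee and Choi (2026), with a rate.

## 5. Limits of exact estimation

**Proposition 3.** *Consider model (2.2).*

*(i) Suppose that $\mathcal M=\{0\}$ and that the matrices $V_k$ are linearly independent, but that $V_1a,\dots,V_da$ are linearly dependent for every vector $a$. Then there is a two-valued estimator of $\tau$ whose GAI has no unbiased estimator.*

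*(ii) If $\mathcal M\ne\{0\}$, there is a two-valued estimator of $\mu$, with constant $\hat G$, whose GAI has no unbiased estimator.*

By part (i), identifiability is not enough. Exactness for all estimators requires one vector $a$ with independent $V_ka$. If such a vector exists, then $d+1$ independent copies of the working model satisfy (C1). In this sense, (C1) is necessary up to $(d+1)$-fold replication.

Part (ii) is a familiar effect of a jump in an estimated mean; compare Tibshirani (2015). It contrasts with Corollary 1, where selection of dispersion components can be accounted for exactly.

## 6. Concluding Remarks

Under (C1), integrating out the fixed effects of a Gaussian LMM leaves a problem in which the Akaike information can be estimated without bias, whatever the smoothness of the estimator. Only the moment condition (C2) is needed. The correction is a singular integral of the refitted estimator, so it does not conflict with the absence of a simple correction noted by Müller et al. (2013). We have not studied its numerical evaluation. The weakest sufficient design condition, and exactness for the marginal MLE with general covariates, are left open.

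## Supplementary Materials

### S1. Proof of Proposition 1

We use a theorem of Brešar and Šemrl (1999): if real linear maps $T_1,\dots,T_d$ are such that $T_1a,\dots,T_da$ are dependent for every $a$, then some nontrivial combination of them has rank at most $d-1$.

Suppose that $a_0,\dots,a_{i-1}$ have been chosen, where $0\le i\le d$. Their images under the $V_k$ span a space $\mathcal L$ of dimension $di\le d^2$. Let $T_k:\mathcal M^\perp\to\mathbb R^m/\mathcal L$ be induced by $V_k$. Every nontrivial combination of the $T_k$ has rank at least $d(d+1)-d^2=d$. Hence some $a_i$ has $V_1a_i,\dots,V_da_i$ independent modulo $\mathcal L$. Induction completes the proof. $\square$

### S2. Proof of Proposition 2

Put $\kappa=d+1$, and let $B$ have the columns $V_ka_i$. By (C1), there is a unique representation
$$
w=z+\sum_{i=0}^d\sum_{k=1}^dx_{ik}V_ka_i,\qquad z\perp\operatorname{col}(B).
$$
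We regard $x$ as a $\kappa\times d$ matrix and abbreviate the sum as $Bx$. For a field $h=(h_0,\dots,h_d)$, write $\operatorname{div}_kh=\sum_i\partial h_i/\partial x_{ik}$, in the sense of distributions. Fix $j$ and $g\in\mathcal T$.

*Step 1: solving $\operatorname{div}_kh=\delta_{jk}g$.* Let $\varrho_i$ be the norm of row $i$ of $x$ after column $j$ is deleted. Let $\Omega_i$ be the set on which $i$ is the first index maximizing $\varrho_i$, and put $g_i=g1_{\Omega_i}$.

Hold $z$ and row $i$, denoted $x_{i\cdot}$, fixed. The remaining variables are $u\in\mathbb R^d$ from column $j$, and $Y\in\mathbb R^{d\times(d-1)}$ from the other columns. On $\Omega_i$ we have $|Y|^2\le d|x_{i\cdot}|^2$, so $g_i$ has bounded support in $Y$. Let $\tilde g_i(u,\Xi)$ be its unitary Fourier transform in $Y$.

Almost every $\Xi$ has rank $d-1$. There is then a unit vector $b=b(\Xi)\in\mathbb R^d$, unique up to sign, orthogonal to the columns of $\Xi$. Define
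$$
\tilde h^{(i)}(u,\Xi)=b\int_0^{b^\top u}\tilde g_i(u-sb,\Xi)\,ds.\tag{S.1}
$$
When $d=1$, there is no transform and $b=1$. Formula (S.1) does not depend on the sign of $b$, and it is jointly measurable in all variables, including those held fixed.

Write $u=u_\perp+\alpha b$ with $u_\perp\perp b$. The integral in (S.1) equals $\int_0^\alpha\tilde g_i(u_\perp+sb,\Xi)\,ds$. Therefore
$$
\operatorname{div}_u\tilde h^{(i)}=\tilde g_i,\qquad \Xi^\top\tilde h^{(i)}=0.\tag{S.2}
$$
A line parallel to $b$ meets the ball $|u|\le R$ in a segment symmetric about $\alpha=0$. The Cauchy–Schwarz inequality on each segment gives
$$
\int_{|u|\le R}|\tilde h^{(i)}|^2\,du\le R^2\int_{|u|\le R}|\tilde g_i|^2\,du.\tag{S.3}
$$
We may therefore invert the transform in $L^2$. The inverse is real, because $\tilde h^{(i)}(u,-\Xi)$ is the conjugate of $\tilde h^{(i)}(u,\Xi)$. Insert a zero in coordinate $i$, and call the resulting $\mathbb R^\kappa$-valued field $h^{(i)}$.

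Because of this zero, $\operatorname{div}_kh^{(i)}$ involves no derivative in a variable that was held fixed. Hence (S.2), Plancherel's formula and Fubini's theorem give $\operatorname{div}_kh^{(i)}=\delta_{jk}g_i$. The field $h=\sum_ih^{(i)}$ is linear in $g$ and satisfies $\operatorname{div}_kh=\delta_{jk}g$.

*Step 2: growth of $h$.* Apply (S.3) with radius $(R^2-|x_{i\cdot}|^2)^{1/2}$, use Plancherel's formula, and integrate over $x_{i\cdot}$. The region $|x_{i\cdot}|^2+|u|^2\le R^2$ contains the ball $|x|\le R$. Its intersection with $\Omega_i$ lies in the ball $|x|^2\le\kappa R^2$. Since $|h|^2\le\kappa\sum_i|h^{(i)}|^2$, for almost every $z$ and all $R$,
$$
\int_{|x|\le R}|h|^2\,dx\le\kappa R^2\int_{|x|^2\le\kappa R^2}g^2\,dx .
$$
Multiplying by $2cRe^{-cR^2}$ and integrating over $R>0$ gives
$$
\int|h|^2e^{-c|x|^2}dx\le\int g^2\Big(|x|^2+\frac{\kappa}{c}\Big)e^{-c|x|^2/\kappa}dx\le C_{c,d}\int g^2e^{-c|x|^2/(2\kappa)}dx.\tag{S.4}
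$$
Integrating against $e^{-c|z|^2}$ shows that $h\in\mathcal T$. Thus
$$
M_jg=\sum_{i=0}^d(a_i^\top w)\,h_i(w)
$$
also belongs to $\mathcal T$.

*Step 3: the expectation.* Let $f$ be the density in (2.2). Since $a_i\perp\mu$,
$$
\sum_k\tau_k\frac{\partial f}{\partial x_{ik}}=\partial_{\Sigma(\tau)a_i}f=-(a_i^\top w)f .
$$
Test the equations $\operatorname{div}_kh=\delta_{jk}g$ against $f(w)\chi(w/R)$, where $\chi$ is smooth, compactly supported and equal to one near zero. As $g,h\in\mathcal T$, dominated convergence allows $R\to\infty$. Multiplying by $\tau_k$ and summing gives
$$
\tau_j\int gf=-\sum_{i,k}\tau_k\int h_i\frac{\partial f}{\partial x_{ik}}=\int(M_jg)f.\qquad\square
$$

### S3. Proof of Theorem 1

By (C2), all the following terms are integrable. Integrating over $w^*$ gives
$$
\mathrm{GAI}+2\mathrm E\,\ell_*(\hat\psi;w)
=\mathrm E\big[\operatorname{tr}\{\hat G\Sigma(\tau)\}+\mu^\top\hat G\mu-w^\top\hat Gw+2(w-\mu)^\top\hat G\hat\mu\big].\tag{S.5}
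$$
Suppose that $g$ and its weak first derivatives along $\mathcal S$ belong to $\mathcal T$. Integration by parts, with the cutoff used above, gives $\mathrm E\,\partial_{\Sigma(\tau)c_l}g=\mathrm E\{c_l^\top(w-\mu)g\}$. That is,
$$
\mathrm E(D_lg)=(c_l^\top\mu)\,\mathrm E(g).
$$
By (C3), we may apply this once to $c_l^\top\hat G\hat\mu$ and twice to $c_l^\top\hat Gc_{l'}$. Since $\mu=\sum_l(c_l^\top\mu)c_l$, the right side of (S.5) is the expectation of (3.4).

The coefficients in (3.4) belong to $\mathcal T$. By Proposition 2, the statistic (3.5) belongs to $\mathcal T$ and has the same expectation as (3.4). $\square$

### S4. Proofs of Corollaries 1 and 2

Fix a candidate, and let $\mathrm{RSS}$ be the residual sum of squares from regressing $y$ on $(X,Z_c)$. Optimality of the REMLE under rescaling gives $w^\top\hat Gw=m$. The fitted covariance is at least $\hat\phi I$, and equals $\hat\phi I$ on the residual subspace. Hence $m\ge\mathrm{RSS}/\hat\phi$, and
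$$
\|\hat G\|\le1/\hat\phi\le m/\mathrm{RSS}.\tag{S.6}
$$
The function $|x|^{-4}$ is locally integrable in dimension five or more. Thus (3.7) gives $1/\mathrm{RSS}\in\mathcal T$, and so $\hat G\in\mathcal T$.

Comparison with any fixed covariance $\Sigma_1$ of $w$ in the candidate gives
$$
m\log(\mathrm{RSS}/m)\le-\log\det\hat G\le\log\det\Sigma_1+w^\top\Sigma_1^{-1}w-m .
$$
Both bounds are integrable, so (C2) holds. After selection, each quantity in (C2) is bounded in norm by the sum of its norms over the candidates. This proves Corollary 1.

For the marginal MLE, $(y-\hat\mu)^\top\hat G(y-\hat\mu)=n$, and the same bounds hold with $m=n$. Since $\hat\mu$ is a generalized least squares projection,
$$
|\hat G\hat\mu|\le\|\hat G\|\,|y|,\qquad X^\top\hat G\hat\mu=X^\top\hat Gy .
$$
The inequality completes (C2). Here $\mathcal S=\operatorname{col}(X)$, along which $\hat G$ is constant and $X^\top\hat Gy$ is affine. This gives (C3), with or without selection, and proves Corollary 2. $\square$

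### S5. Proof of Theorem 2

In a common orthonormal eigenbasis of the $V_k$, the coordinates $w_i$ are independent $N(0,\sigma_i^2)$. Let $F(w,w')$ be $-2\ell_*\{\hat\psi(w);w'\}$ averaged over the signs of the coordinates of $w'$. This averaging does not change the GAI.

For $S\subset\{1,\dots,m\}$, let $\partial_S$ denote one derivative in each $w_i'$ with $i\in S$. Apply the fundamental theorem of calculus in each coordinate and take expectations:
$$
\mathrm{GAI}=\sum_S\int_{(0,\infty)^S}\int\partial_SF(w,s)\,f(w)\prod_{i\in S}P(|w_i^*|>s_i)\,dw\,ds,
$$
where $s_i=0$ for $i\notin S$. The assumed bound makes each integral absolutely convergent.

The formula of Craig (1991) states that
$$
P(|w_i^*|>s_i)=\mathrm E\exp\{-s_i^2/(2\sigma_i^2\sin^2\alpha_i)\},
$$
with $\alpha_i$ uniform on $(0,\pi/2)$. Taking the $\alpha_i$ independent gives
$$
f(w)\prod_{i\in S}P(|w_i^*|>s_i)=\mathrm E_\alpha f(w^\circ),\qquad w_i^\circ=\operatorname{sign}(w_i)\big(w_i^2+s_i^2/\sin^2\alpha_i\big)^{1/2}.
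$$
Let $\omega_\pm$ be the sum over $S$ of the images, under $(w,s,\alpha)\mapsto w^\circ$, of the measures $(\partial_SF)_\pm\,dw\,ds\,P(d\alpha)$. These measures are free of $\tau$. They satisfy $\int f\,d\omega_\pm<\infty$ and $\mathrm{GAI}=\int f\,d\omega_+-\int f\,d\omega_-$.

For fixed $(s,\alpha)$, the map $w\mapsto w^\circ$ is injective and nonsingular off the coordinate hyperplanes. Hence $\omega_\pm$ have Lebesgue densities. Their difference $T$ is an integrable statistic with $\mathrm E(T)=\mathrm{GAI}$. Take $2\,\widehat{\mathrm{df}}=T+2\ell_*(\hat\psi;w)$. $\square$

To verify the example following the theorem, write the candidate density as $L_*(w')$, the density of $\zeta+N(0,\phi I)$. Tightness and the bounds on $\phi$ give, uniformly over the fitted candidates,
$$
\mathrm E\big[\exp\{|w'-\zeta|^2/(2\phi)\}\mid w'\big]=(2\pi\phi)^{-m/2}/L_*(w')\le\exp\{C(1+|w'|^2)\}.
$$
By Markov's inequality, every conditional moment of $w'-\zeta$ is polynomially bounded in $w'$. The derivatives of $\log L_*$ are polynomials in these moments and $1/\phi$. The display, together with $L_*\le(2\pi\phi)^{-m/2}$, also bounds $|\log L_*|$.

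### S6. Proof of Theorem 3

Let $\tau_0\in\mathcal K$ be the true value, and put $\Sigma_0=\Sigma(\tau_0)$. Positive constants $c,C$ do not depend on $m$ or $\tau_0$. We have $cI\preceq\Sigma_0\preceq CI$. Let $P_0$ project onto the null space of $Z^\top K$, which has dimension at least $m/C_0$. As in (S.6),
$$
w^\top\hat Gw=m,\qquad \|\hat G\|\le1/\hat\phi\le m/|P_0w|^2 .
$$

*Step 1: a bound for $M_j$ that is free of $m$.* Draw $a_0,\dots,a_d$ independently from $N(0,I/m)$. The entry $a_i^\top V_kV_la_{i'}$ of $B^\top B$ has mean $\delta_{ii'}\Gamma_{kl}/m$ and variance $O(1/m)$. For large $m$, we can therefore fix a realization with $cI\preceq B^\top B\preceq CI$. In particular, (C1) holds. Since $V_1=I$, we also have $|a_i^\top w|\le C|x|$.

Given $z$, the variable $x$ is normal with covariance $(B^\top\Sigma_0^{-1}B)^{-1}$. Its conditional mean $\zeta(z)$ is a centred normal vector of fixed dimension with bounded covariance. For small $\epsilon>0$, the conditional density is therefore at most
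$$
Ce^{-c|x-\zeta|^2}\le Ce^{-2\epsilon|x|^2+4\epsilon|\zeta|^2},
$$
and $\mathrm E\,e^{8\epsilon|\zeta|^2}\le C$.

Let $w^\dagger=z+Bx^\dagger$, where $x^\dagger\sim N\{0,(\kappa/\epsilon)I\}$ is independent of $z$. Using $|x|^2e^{-\epsilon|x|^2}\le C$, then (S.4), and then the Cauchy–Schwarz inequality, we obtain
$$
\mathrm E(M_jg)^2\le C\,\mathrm E\{e^{4\epsilon|\zeta|^2}g(w^\dagger)^2\}\le C\{\mathrm E\,g(w^\dagger)^4\}^{1/2}.\tag{S.7}
$$

The covariance of $w^\dagger$ is $\Pi\Sigma_0\Pi+(\kappa/\epsilon)BB^\top$, where $\Pi$ projects onto $\operatorname{col}(B)^\perp$. It lies between $cI$ and $CI$, and differs from $\Sigma_0$ by a matrix of bounded rank. For a matrix $S$ with $\|S\|\le C$, put
$$
\Delta(S)=m^{-1}|w^\top Sw-\operatorname{tr}(S\Sigma_0)|.
$$
Diagonalization and Bernstein's inequality give, under the law of either $w$ or $w^\dagger$, for fixed $\delta>0$ and large $m$,
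$$
\mathrm E\,\Delta(S)^4\le Cm^{-2},\qquad P\{\Delta(S)\ge\delta\}\le Ce^{-c_\delta m}.\tag{S.8}
$$
Under both laws, comparison with chi-square variables shows that $|w|^2/m$ and $m/|P_0w|^2$ have bounded eighth moments. We call an event *negligible* if its probability is exponentially small in $m$ under both laws, uniformly in $\tau_0$.

*Step 2: a Lipschitz version of the REMLE.* Put $G(\tau)=\Sigma(\tau)^{-1}$. The REMLE minimizes
$$
Q(\tau;w)=\log\det\Sigma(\tau)+w^\top G(\tau)w
$$
over $\Theta_c$. For large $C_1$, the set $E_0=\{|w|^2<C_1m,\ |P_0w|^2>m/C_1\}$ has negligible complement.

On $E_0$, every eigenvalue of $\Sigma(\hat\tau)$ is at least $\hat\phi\ge1/C_1$. Comparison with $\tau=(|w|^2/m,0,\dots,0)$ gives $\log\det\Sigma(\hat\tau)\le m\log C_1$. By (C4), $\|\Sigma(\hat\tau)\|\le C|\hat\tau|$ and $\operatorname{tr}\Sigma(\hat\tau)^2\ge cm|\hat\tau|^2$. Thus at least $cm$ eigenvalues exceed $c|\hat\tau|$, and the determinant bound forces $|\hat\tau|\le C$. The same bounds, applied after optimizing the scale, show that a minimizer exists whenever $P_0w\neq0$.

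On $E_0$, therefore, $\hat\tau$ lies in a fixed compact convex set $\Theta_1\subset\Theta_c$, which we take to contain $\mathcal K$. On $\Theta_1$, the matrix $G$ and its derivatives of any fixed order have bounded operator norm.

Let $E(\tau_0)$ be the open subset of $E_0$ on which
$$
\sup_{\tau\in\Theta_1}\Delta\{G(\tau)\}<\delta,\qquad \max_{k,l\le d_c}\sup_{\tau\in\Theta_1}\Delta\{\partial_k\partial_lG(\tau)\}<\delta .
$$
On $E_0$, the functions under the suprema are uniformly Lipschitz in $\tau$. A finite net and (S.8) show that $E(\tau_0)$ has negligible complement.

Put $Q_0(\tau)=\log\det\Sigma(\tau)+\operatorname{tr}\{G(\tau)\Sigma_0\}$. For $\tau\in\Theta_1$, the eigenvalues $\gamma_i$ of $G(\tau)\Sigma_0$ lie in a fixed compact subset of $(0,\infty)$. Hence
$$
Q_0(\tau)-Q_0(\tau_0)=\sum_i(\gamma_i-1-\log\gamma_i)\ge c|\Sigma(\tau)-\Sigma_0|^2\ge cm|\tau-\tau_0|^2 .
$$
Let $\mathcal I(\tau)$ be the $d_c\times d_c$ matrix with entries $\operatorname{tr}(GV_kGV_l)$. It satisfies $\mathcal I\succeq cmI$ on $\Theta_1$. The Hessian of $Q_0$ at $\tau_0$ is $\mathcal I(\tau_0)$, and its third derivatives are $O(m)$.

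We can therefore choose a small $\delta_1$, and then $\delta$, so that two properties hold on $E(\tau_0)$. First, the Hessian $J$ of $Q$ is at least $cmI$ on $\Theta_1\cap\{|\tau-\tau_0|\le\delta_1\}$. Second, $Q(\tau;w)-Q(\tau_0;w)\ge cm$ on the rest of $\Theta_1$. It follows that $\hat\tau$ lies in the first region, and that
$$
Q(\tau;w)-Q(\hat\tau;w)\ge cm|\tau-\hat\tau|^2\quad(\tau\in\Theta_1),\qquad
|\hat\tau-\tau_0|\le\frac Cm|\nabla_\tau Q(\tau_0;w)|.\tag{S.9}
$$

Let $E=\bigcup_{\tau_0\in\mathcal K}E(\tau_0)$, which does not depend on the true parameter. Take $w,w'\in E$, with estimates $\hat\tau,\hat\tau'$. Adding two instances of the first inequality in (S.9) gives
$$
2cm|\hat\tau-\hat\tau'|^2\le(w-w')^\top\{G(\hat\tau')-G(\hat\tau)\}(w+w')\le C\sqrt m\,|\hat\tau-\hat\tau'|\,|w-w'| .
$$
So $\hat\tau$ is $Cm^{-1/2}$-Lipschitz on $E$. Extend each coordinate to $\mathbb R^m$ with the same Lipschitz constant, and project onto $\Theta_1$. This gives a $Cm^{-1/2}$-Lipschitz map $\bar\tau:\mathbb R^m\to\Theta_1$ that equals $\hat\tau$ on $E$.

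*Step 3: the statistic.* Let $W_l=GV_lG=-\partial_lG$, and use superscripts for entries of inverse matrices. For $j\le d$, define
$$
\rho_j(\tau)=2\sum_{k,l\le d_c}\mathcal I^{kl}\operatorname{tr}(W_kV_jW_l\Sigma),\qquad H(\tau)=\sum_{j,k\le d}\rho_j(\tau)\Gamma^{jk}V_k .
$$
Since $W_k\Sigma W_l\Sigma=GV_kGV_l$, we have
$$
\sum_j\tau_j\rho_j(\tau)=2d_c,\qquad \operatorname{tr}\{V_jH(\tau)\}=\rho_j(\tau).\tag{S.10}
$$
On $\Theta_1$, the $\rho_j$ and their derivatives are $O(1)$. The matrix $H$ and its derivatives have operator norm $O(1/m)$.

Put
$$
F(w)=\{G(\bar\tau)+H(\bar\tau)\}w,\qquad \eta_j=\operatorname{tr}(V_j\hat G)-\operatorname{div}(V_jF),
$$
and define
$$
2\,\widehat{\mathrm{df}}=w^\top F-m+\sum_{j=1}^dM_j\eta_j .\tag{S.11}
$$
The field $F$ is locally Lipschitz, and it and its derivatives grow at most linearly. Hence $\eta_j\in\mathcal T$. At every $\tau\in\Theta$, Stein's identity gives $\mathrm E(w^\top F)=\sum_j\tau_j\,\mathrm E\operatorname{div}(V_jF)$. By (3.3), the expectation of (S.11) is then $\mathrm E\operatorname{tr}\{\hat G\Sigma(\tau)\}-m$, which equals (S.5). Thus (3.6) holds on all of $\Theta$.

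*Step 4: proof of (i).* By the chain rule, almost everywhere,
$$
\eta_j=\operatorname{tr}[V_j\{\hat G-G(\bar\tau)\}]-\rho_j(\bar\tau)+\sum_{l\le d_c}(\nabla\bar\tau_l)^\top V_j\{W_l(\bar\tau)-\partial_lH(\bar\tau)\}w.\tag{S.12}
$$
On $E$, the first term vanishes and the others are $O(1)$. Also, $w^\top F-m=w^\top H(\hat\tau)w=O(1)$ there.

Almost everywhere, $|\eta_j|$ and $|w^\top F-m|$ are at most $Cm(1+|w|^2/m+m/|P_0w|^2)$. By the eighth-moment bounds, a negligible event contributes an exponentially small amount to their fourth moments. Applying (S.7) to (S.11) proves (i).

*Step 5: proof of (ii).* Let $\tau_0\in\mathcal K'$. Let $\Delta$ be the largest $\Delta(S)$ over the finitely many matrices $V_k$, $W_l$, $\partial_k\partial_lG$ and $W_kV_jW_l$, evaluated at $\tau_0$. By (S.9), $|\hat\tau-\tau_0|\le C\Delta$ on $E(\tau_0)$.

For small $\delta_2$, the estimate $\hat\tau$ is therefore interior to $\Theta_c$ on the open set $E(\tau_0)\cap\{\Delta<\delta_2\}$, whose complement is negligible. On this set, differentiating the score equations $\operatorname{tr}(GV_l)=w^\top W_lw$ gives
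$$
\nabla\hat\tau_l=2\sum_kJ^{lk}W_kw,
$$
with all matrices evaluated at $\hat\tau$. Moreover,
$$
J/m=\mathcal I(\tau_0)/m+O(\Delta),\qquad
w^\top W_kV_jW_lw/m=\operatorname{tr}(W_kV_jW_l\Sigma)|_{\tau_0}/m+O(\Delta).
$$
Substitution in (S.12) gives
$$
\eta_j=2\sum_{k,l}J^{lk}w^\top W_kV_jW_lw-\rho_j(\hat\tau)+O(m^{-1})=O(\Delta+m^{-1}).
$$
Since $\operatorname{tr}(V_k\Sigma_0)=\sum_i\Gamma_{ki}\tau_{0i}$, equation (S.10) also gives
$$
w^\top F-m=w^\top H(\hat\tau)w=\sum_j\tau_{0j}\rho_j(\tau_0)+O(\Delta)=2d_c+O(\Delta).
$$
Now (S.7), (S.8) and (S.11) yield $\mathrm E(\widehat{\mathrm{df}}-d_c)^2\le C/m$. $\square$

### S7. Proof of Proposition 3

(i) The gradients of the forms $\xi^\top V_k\xi$ are everywhere dependent. By the Jacobian criterion, the forms are algebraically dependent. Let $P$ be a nonzero polynomial of least degree with
$$
P(-\xi^\top V_1\xi/2,\dots,-\xi^\top V_d\xi/2)\equiv0 .
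$$
The density $f_\tau$ has Fourier transform $\exp(-\sum_k\tau_k\xi^\top V_k\xi/2)$, so $P(\partial_\tau)f_\tau=0$. A statistic $T$ that is integrable throughout $\Theta$ is integrable against every Gaussian weight. We may thus differentiate under the integral to obtain $P(\partial_\tau)\mathrm E_\tau T=0$ in the interior of $\Theta$.

For $\tau',\tau''\in\Theta$, the function $L(\tau)=-2\mathrm E_\tau\{\ell_*(\tau';w)-\ell_*(\tau'';w)\}$ is affine, with slopes $\gamma_k=\operatorname{tr}[\{G(\tau')-G(\tau'')\}V_k]$. The Jacobian of $\gamma$ in $\tau'$ has entries $-\operatorname{tr}(GV_kGV_l)$ and is nonsingular. Hence $\gamma$ ranges over a set with nonempty interior, and we can choose $\tau',\tau''$ so that $P_1=\sum_k\gamma_k\partial_kP\ne0$.

Fix an interior point $\tau_0$. Since $P_1$ has lower degree than $P$, the function $P_1(\partial_\tau)f_\tau|_{\tau_0}$ is not identically zero. Choose a set $A$ over which its integral is nonzero. Let $\hat\tau=\tau'$ on $A$, and $\hat\tau=\tau''$ otherwise. Then
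$$
\mathrm{GAI}=-2\mathrm E_\tau\ell_*(\tau'';w)+L(\tau)\int_Af_\tau .
$$
By Leibniz's rule, $P(\partial_\tau)\mathrm{GAI}=P_1(\partial_\tau)\int_Af_\tau$, which is nonzero at $\tau_0$. So the GAI is not the expectation of a statistic.

(ii) Fix a covariance $\Sigma_0$ in the model and $c\in\mathcal M$ with $c^\top\Sigma_0^{-1}c=1$. In the submodel $N(\alpha c,\Sigma_0)$, $\alpha\in\mathbb R$, the statistic $s=c^\top\Sigma_0^{-1}w\sim N(\alpha,1)$ is sufficient. Take $\hat G=\Sigma_0^{-1}$ and $\hat\mu=c1_{\{s>0\}}$. With $\Phi$ the standard normal distribution function,
$$
\mathrm{GAI}=\text{constant}+\alpha^2+\Phi(\alpha)-2\mathrm E(s1_{\{s>0\}})+2\Phi'(\alpha).
$$
Every term but the last has an unbiased estimator. If the GAI had one, sufficiency would give a function $T$ with $\mathrm E\,T(s)=\Phi'(\alpha)$ for all $\alpha$. That is,
$$
\int T(s)e^{-s^2/2}e^{\alpha s}\,ds=1\quad\text{for all }\alpha .
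$$
By uniqueness of Laplace transforms, $T(s)e^{-s^2/2}\,ds$ would be the point mass at zero, which is impossible. $\square$
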